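# When Observational Data Override the Trial: Sharp Rates for Jointly Fitted Causal Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial and a confounded observational study can be combined in two stages or in one multi-task Gaussian process (GP). Gao et al. (2026) found that their two-stage method overtakes the joint model as the observational sample grows. We determine when a larger observational sample damages the joint model, in a white-noise setting where the source covariance and the shared lengthscale are fitted by marginal likelihood. For Matérn kernels smoother than the outcome, we obtain matching upper and lower rates in every dimension. The joint model becomes inconsistent once the observational sample exceeds an explicit power of the trial size. With one covariate the transition is abrupt: a constant factor more observational data moves the error from the minimax rate to a constant. For the RBF kernel, the joint model never beats the trial-only rate by more than logarithmic factors. Beyond the threshold, no choice of trial design restores consistency. Giving the bias its own lengthscale removes the failure, even under joint training.

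## 1 Introduction

Observational studies are large but confounded, while trials are unconfounded but small. The R-Design framework of Gao et al. (2026) exploits the case where the outcome surface is rough and the confounding bias is smooth. Its Two-Stage Residual (TSR) strategy fits the observational surface, freezes it, and spends the trial on the bias.

**Motivation.** In their Appendix F, Gao et al. compare TSR with a Unified Multi-Task (UMT) model, a single GP whose covariance is an input kernel times a learned $2\times2$ source matrix. UMT wins for small observational samples and loses narrowly at the largest size tested. They suggest that the observational likelihood dilutes the bias correction and that freezing prevents this. Yet the source matrix can represent any amount of bias, and can even disconnect the two sources. It is therefore unclear why more observational data should hurt.

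> **Key Question:** How large can the observational study be before a jointly fitted model stops learning the bias from the trial?

**Challenges.** ① *Fitted Hyperparameters.* For Matérn kernels the failure disappears when the lengthscale is fixed, so fixed-kernel theory cannot detect it. ② *A Lower-Order Contest.* The leading order of the observational likelihood does not determine the Matérn lengthscale. Smaller terms do, and the trial competes with them. ③ *Competing Optima.* The global maximizer can jump, so a local expansion does not suffice.

**Contributions.** ① *Sharp Matérn Rates.* We find the error rate of UMT and its inconsistency threshold in every dimension (Thm. 1, Cor. 1). Along the way we find the order of the fitted lengthscale under misspecified smoothness (Prop. 2). ② *Negative Transfer for RBF.* Up to logarithms, the error increases with the observational sample size (Thm. 2). ③ *Design-Independent Failure.* The inconsistency holds for every acquisition rule (Thm. 3). ④ *The Cause.* The shared fitted lengthscale is responsible, and freezing is unnecessary (Prop. 1).

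## 2 Preliminaries and Problem Setup

### 2.1 Data Sources

We study one surface, which may be an arm's mean outcome or the treatment contrast. Write $f=\mu_o$ for its observational version and $g=\mu_e=f+\delta$ for its causal version. The sample sizes are $N=n_O$ and $n=n_E$.

Covariates are uniform on the torus $[0,1)^d$. Let $\phi_1=1,\phi_2,\dots$ be the real Fourier basis, ordered by the norm $\omega_j$ of the frequency in $\mathbb Z^d$. We use the white-noise idealization of regression,
$$X_j=f_j+\xi_j/\sqrt N,\qquad Y_j=g_j+\eta_j/\sqrt n,\qquad j\le N,$$
with independent standard normal noise. The loss is $\|\hat g-g\|^2$ in $L^2$, which is the PEHE when $g$ is the contrast. Sec. 3.5 treats trials with individually chosen units.

### 2.2 Model Architectures

A kernel with inverse lengthscale $L\ge1$ has spectrum
$$\lambda_j=(1+\omega_j^2/L^2)^{-r/2},\ \ r=2\nu+d\quad\text{(Matérn-}\nu),\qquad\text{or}\qquad\lambda_j=e^{-\omega_j^2/L^2}\quad\text{(RBF)}.$$

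**UMT.** The working prior is $(f_j,g_j)\sim\mathcal N(0,\lambda_j\mathbf B)$, independently over $j\le N$. Every positive semidefinite $\mathbf B$ corresponds to
$$f_j\sim\mathcal N(0,a\lambda_j),\qquad g_j\mid f_j\sim\mathcal N(bf_j,v\lambda_j),\qquad a,v\ge0,\ b\in\mathbb R.\tag{1}$$
The fitted $(a,b,v,L)$ is any value at which $-2\log$ marginal likelihood is within $1$ of its infimum. The estimator $\hat g_{\rm UMT}$ is the resulting posterior mean. We impose the technical cap $a,ab^2,v\le N^A$, for any fixed $A\ge r$ (Matérn) or $A\ge1$ (RBF).

**Untied UMT.** This is the same joint procedure, except that the second law in (1) has its own fitted inverse lengthscale $L_2$.

**TSR.** Stage 1 fits $(a,L)$ to $X$ and freezes the posterior mean $\hat f$. Stage 2 fits $(v,L_2)$ to $Y-\hat f$. Both use marginal likelihood.

**Assumption 1.**

- *Rough Outcome:* $f$ is a Matérn-$\alpha$ sample path. That is, the $f_j\sim\mathcal N(0,(1+\omega_j^2)^{-\alpha-d/2})$ are independent of each other and of the noise.
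- *Smooth Bias:* $\delta\ne0$ is fixed, with $\sum_j(1+\omega_j^2)^\beta\delta_j^2<\infty$ and $\beta>\alpha>0$.
- *Smooth Kernel:* in the Matérn case, $\nu>\alpha$ and $\nu\ge\beta-d/2$.
- *Sample Sizes:* $N\to\infty$ and $N^{c_0}\le n=n(N)\le N$ for some $c_0>0$.

All results assume this. They hold for almost every $f$, with probability tending to one over the noise. Constants, including those in $\lesssim$ and $\asymp$, may depend on $f$, $\delta$ and the fixed parameters, but not on $n$ or $N$.

## 3 Theoretical Analysis

We first establish the benchmark, then find the lengthscale preferred by the observational data, and finally analyze the joint fit. All proofs are in App. A. Put
$$K=N^{\frac1{2\alpha+d}},\qquad\rho=n^{-\frac{2\beta}{2\beta+d}}+N^{-\frac{2\alpha}{2\alpha+d}},\qquad\Lambda=(\log N)^{1+d/2}.$$
Here $K$ is the highest frequency that the observational study resolves, and $\rho$ is the rate in Lemma 1 of Gao et al. Its two terms are the classical optimal rates for estimating $\delta$ when $f$ is known and $f$ when $\delta$ is known.

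### 3.1 Benchmark: Joint Training Is Harmless

**Proposition 1 (Optimal Architectures).** *TSR and untied UMT have loss $\lesssim\rho$ with the Matérn kernel and $\lesssim\rho\Lambda$ with the RBF kernel. Matérn UMT with $L$ fixed at $1$ also has loss $\lesssim\rho$.*

### 3.2 The Observational Lengthscale

For the Matérn kernel, define
$$n_\star=N^{\frac d{2\alpha+d}\left(1-\frac{2\alpha}{2\nu+(d-2)_+}\right)},$$
multiplied by $(\log N)^{1/\nu}$ when $d=2$. Let $L_\star=n_\star^{1/d}$.

**Proposition 2 (Lengthscale Collapse).** *A Matérn model fitted to the observational data alone has $\hat L\asymp L_\star$.*

**Interpretation.** The observational fit divides the covariate space into about $n_\star$ weakly correlated cells. This is harmless for estimating $f$. A bias model that inherits the lengthscale, however, has about $n_\star$ values to learn.

### 3.3 Sharp Rates for the Joint Matérn Model

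Three quantities govern the joint fit. For $1\le L\le K$, let
$$G(L)=\sum_{\omega_j\le K}\frac{L^2}{L^2+\omega_j^2},\qquad F(L)=N(L/K)^r,\qquad H(L)=n\min\{1,L^d/n\}^{\frac r{r+d}}.$$

A kernel smoother than $f$ can reach frequency $K$ only by overstating the variance of lower frequencies. Raising $L$ flattens that part of the spectrum and gains $G(L)$ in log-likelihood. It costs $F(L)$ at the lowest observational frequencies. It also costs $H(L)$ in the trial, because a flat spectrum cannot express that $\delta$ is smooth. Define
$$\varepsilon(\Gamma)=\sup\{H(L)/n:\ 1\le L\le K,\ F(L)+H(L)\le\Gamma G(L)\},\qquad\sup\emptyset=0.$$

**Theorem 1 (Joint Matérn Rate).** *There is a constant $\Gamma\ge1$ such that*
$$\rho+\varepsilon(1/\Gamma)\ \lesssim\ \rho+\|\hat g_{\rm UMT}-g\|^2\ \lesssim\ \rho+\varepsilon(\Gamma).$$

**Corollary 1 (Phase Transition).** *There are constants $c,C>0$ for which Matérn UMT satisfies the following.*

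1. *In every dimension, the loss is at least $c$ if $n\le cn_\star$, and tends to zero if $n/n_\star\to\infty$.*
2. *For $d=1$, the loss is $\lesssim\rho$ as soon as $n\ge Cn_\star$. For $d=2$, this holds once $n\ge Cn_\star(\log N)^{\nu+2}$.*
3. *If $(d-2)r>2d$, which includes every $d\ge4$, then*
$$\rho+\|\hat g_{\rm UMT}-g\|^2\asymp\rho+\min\Big\{1,\ (n_\star/n)^{\frac r{r+d}},\ (K^d/n)^{\frac{(d-2)r}{(d-2)r-2d}}\Big\}.$$

**Interpretation.** In one dimension, $G(L)\asymp L$, while $H(L)\gg L$ for $L\ll n$. The trial therefore blocks every moderate shortening of the lengthscale that would harm the rate. But $H$ never exceeds $n$. Once the observational study can gain more than that, the fit abandons the bias.

For example, take $d=1$, Brownian roughness $\alpha=1/2$, a Matérn-$5/2$ kernel and $\beta=3$. Then $n_\star=N^{2/5}$. The loss is $O(n^{-6/7})$ when $N$ is a small multiple of $n^{5/2}$, and is bounded away from zero when $N$ is a large multiple. Ignoring the observational study would give $n^{-1/2}$.

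### 3.4 Negative Transfer for the RBF Kernel

**Theorem 2 (Joint RBF Rate).** *With the RBF kernel, for some constant $C$,*
$$\min\Big\{1,\frac{N^{d/(2\alpha+d)}}{n(\log N)^C}\Big\}\lesssim\|\hat g_{\rm UMT}-g\|^2\lesssim\min\Big\{1,\frac{N^{d/(2\alpha+d)}\Lambda}{n}\Big\}.$$

**Interpretation.** RBF is the default GP kernel of Gao et al. Up to logarithms, this rate equals the trial-only rate $n^{-2\alpha/(2\alpha+d)}$ at $N=n$ and increases with $N$. The smoothness of the bias brings no benefit.

### 3.5 No Acquisition Rule Prevents the Failure

Replace $Y$ by $n$ outcomes $y_i=g(x_i)+\eta_i$. The points $x_i$ may be chosen by any adaptive rule, including R-EPIG. UMT is then fitted to $X$ and these outcomes.

**Theorem 3 (Design-Independent Failure).** *Let $\delta$ be bounded. Suppose that $n=o(n_\star)$ for the Matérn kernel, or that $n\le K^d(\log N)^{-C}$ with $C$ large enough for the RBF kernel. For every design,*
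$$\|\hat g_{\rm UMT}-g\|^2\ge\min_{b\in\mathbb R}\|g-bf\|^2-o(1),$$
*and this minimum is positive.*

**Interpretation.** In this regime the entire trial achieves no more than rescaling the confounded surface by one number.

## 4 Related Works

UMT is a multi-task GP of the kind introduced by Bonilla et al. (2007). The closest causal model is Causal-ICM (Dimitriou et al., 2024). Its authors show that, at fixed hyperparameters with imperfect source correlation, observational data can neither inflate the posterior variance nor shrink it arbitrarily. Dimitriou et al. (2026) use that correlation as a sensitivity parameter. Chai (2009) studies learning curves for correctly specified multi-task priors. Li and Kontar (2022) trace negative transfer to having too few latent processes, which anticipates our diagnosis qualitatively. We know of no earlier rate or inconsistency threshold for a fitted shared lengthscale.

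For a single source, Szabó et al. (2013) analyze a fitted amplitude. We follow their approach of comparing the likelihood with its mean, and the exponent $r/(r+d)$ in $H$ is their saturation exponent. Hadji and Szabó (2021) analyze a fitted squared-exponential scale. Varying the Matérn range while holding the spectral tail fixed is a device from spatial statistics (Stein, 1999; Zhang, 2004).

Two-stage bias correction appears in Kallus et al. (2018), and rates of the form $\rho$ are known in offset transfer learning (Lin and Reimherr, 2024). Untied UMT is the model of Kennedy and O'Hagan (2000). Prop. 1 therefore serves mainly as a comparison. The shift-invariance argument in Thm. 3 follows an idea of Borwein and Erdélyi (2006).

## 5 Discussion and Conclusion

The dilution suggested by Gao et al. does occur, and it can make the joint model inconsistent. It acts through the shared lengthscale. The observational data favor a short one, and a trial of size $n$ can oppose them by only $O(n)$ in log-likelihood. A separate lengthscale for the bias restores the optimal rate, up to logarithms for RBF.

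**Future works.** Our sharp rates concern one surface in a periodic white-noise model with known noise levels. For individually selected trial units we prove only the failure direction. We do not cover fitted smoothness $\nu$ or coordinate-wise lengthscales. The results are asymptotic and do not predict the crossover point in the experiments of Gao et al.

## Appendix A: Theoretical Analysis Details

For $R\ge1$ there are $\asymp R^d$ indices with $\omega_j\le R$. Almost surely, $f$ is continuous, $f_1\ne0$, and by the strong law of large numbers
$$\sum_{R<\omega_j\le2R}f_j^2\asymp R^{-2\alpha}\qquad(R\ge1).\tag{2}$$
Since $\delta\ne0$, there is a fixed $J$ for which $(f_j)_{j\le J}$ and $(g_j)_{j\le J}$ are almost surely linearly independent. Assumption 1 also gives
$$H(1)\le n\rho\le2K^d,\qquad(n/N)K^d\le n\rho,\qquad\log^2N=o(n\rho).$$
Before A.7, sums and norms run over $j\le N$. The omitted tail of $g$ has squared norm $\lesssim N^{-2\alpha/d}$, which every stated upper bound absorbs.

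### A.1 The Likelihood and Its Fluctuations

Put
$$p_j=Na\lambda_j,\qquad s_j=\frac{p_j}{1+p_j},\qquad q_j=nv\lambda_j,\qquad w_j=q_j+b^2\frac nNs_j.$$
Under the working prior, $f_j\mid X$ has mean $\hat f_j=s_jX_j$, and $g_j\mid X\sim\mathcal N(b\hat f_j,w_j/n)$. Up to a parameter-free term, $-2\log$ marginal likelihood is therefore $O+T$, where
$$O=\sum_j\Big[\log(1+p_j)+\frac{NX_j^2}{1+p_j}-\xi_j^2\Big],\qquad T=\sum_j\Big[\log(1+w_j)+\frac{(u_j+\eta_j)^2}{1+w_j}-\eta_j^2\Big],$$
and $u=\sqrt n(g-b\hat f)$. The posterior mean satisfies $\sqrt n(\hat g_j-g_j)=(w_j\eta_j-u_j)/(1+w_j)$.

For untied UMT and TSR, $q$ uses $L_2$. For TSR we also set $b=1$ and $w=q$.

Let $\psi(x)=\log(1+x)-x/(1+x)$. From $\psi'(x)=x/(1+x)^2$ we get
$$\tfrac12\Big(\frac x{1+x}\Big)^2\le\psi(x)\le\tfrac12x^2,\qquad\psi(x+y)\le4\psi(x)+4\psi(y).\tag{3}$$
Define
$$\mathcal C(w,u)=\sum_j\Big[\psi(w_j)+\frac{u_j^2}{1+w_j}\Big],\qquad\mathcal R(w,u)=\sum_j\frac{w_j^2+u_j^2}{(1+w_j)^2}\le2\,\mathcal C(w,u).$$
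Write $\bar O=\mathcal C(p,\sqrt Nf)$ and $\bar T=\mathcal C(w,u)$. Finally, let $\theta_j=N(1+\omega_j^2)^{-\alpha-d/2}$ and $Z_j=NX_j^2/(1+\theta_j)$. Jointly over $f$ and $\xi$, the $Z_j$ are independent $\chi_1^2$ variables.

**Lemma 1.** *We have $\|X\|\lesssim1$ and $X_1^2\asymp1$. The following hold simultaneously for all parameter values.*

*(a) The bound $|U-\bar U|\le\bar U/2+C\log N$ holds for each of the pairs $(U,\bar U)$:*
$$(O,\bar O),\quad(T,\bar T),\quad\big(N\|\hat f-f\|^2,\mathcal R(p,\sqrt Nf)\big),\quad\big(n\|\hat g-g\|^2,\mathcal R(w,u)\big).$$

*(b) For any two parameter values with sequences $p,p'$ and any $j_0$, the coefficients $e_j=(1+\theta_j)\big(\frac1{1+p_j'}-\frac1{1+p_j}\big)1\{j\ge j_0\}$ satisfy*
$$\Big|\sum_je_j(Z_j-1)\Big|\lesssim\|e\|\sqrt{\log N}+(1+\|e\|_\infty)\log N.$$

*Proof.* The first sentence follows from $\|\xi\|^2\le2N$ and $X_1\to f_1$.

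For fixed vectors $e,e'$, the weighted chi-square inequality (Laurent and Massart, 2000, Lemma 1) and the Gaussian tail bound give, with probability at least $1-C\exp(-x)$,
$$\Big|\sum_je_j(\eta_j^2-1)+\sum_je_j'\eta_j\Big|\le C\sqrt{(\|e\|^2+\|e'\|^2)x}+C\|e\|_\infty x.$$
Each difference in (a) has this form, either in $\xi$ or, conditionally on $X$, in $\eta$. In each case $\|e\|_\infty\le1$ and $\|e\|^2+\|e'\|^2\lesssim\bar U$.

To make the bounds uniform, note that
$$b\hat f_j=\frac{N(ab)\lambda_jX_j}{1+p_j},\qquad w_j=q_j+\frac{n(ab^2)\lambda_j}{1+p_j}.$$
When $\|\xi\|^2$, $\|\eta\|^2$ and $\sum Z_j$ are at most $2N$, all quantities involved are thus $N^C$-Lipschitz in $(a,ab,ab^2,v,1/L,1/L_2)$. These coordinates are bounded by $N^A$. A union bound over a net of polynomial size and over $j_0$, with $x=C'\log N$, proves (a) and (b) with failure probability $O(N^{-2})$.

For (b) this probability is joint in $f$ and $\xi$. It is summable, so the conditional failure probability tends to zero for almost every $f$. ∎

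We work on this event from now on. All comparison parameters used below obey the cap for large $N$.

### A.2 The Trial Term

**Lemma 2.** *For either kernel:*

*(a) If $b=1$, then $\bar T\lesssim\mathcal C(q,\sqrt n\delta)+(n/N)(\bar O+\log N)$.*

*(b) In UMT, if $\bar O=o(N)$, then for all $b,v$,*
$$\bar T\gtrsim\frac n{1+q_1},\qquad\mathcal R(w,u)\gtrsim\min\{n,L^d\}.$$

*Proof.* (a) By (3), $\sum\psi(w_j)\le4\sum\psi(q_j)+4(n/N)^2\bar O$. For the other part of $\bar T$, use $w\ge q$, $u=\sqrt n\delta+\sqrt n(f-\hat f)$ and Lemma 1(a).

(b) Lemma 1(a) gives $\|\hat f-f\|\to0$. Linear independence then yields
$$\sum_{j\le J}u_j^2\gtrsim n(1+b^2).$$
The first claim follows because $1+w_j\le1+w_1\le(1+q_1)(1+b^2)$.

If $w_1\le1$, the same display gives $\mathcal R\gtrsim n$. Otherwise $w_j\gtrsim w_1>1$ whenever $\omega_j\le L$, since $\lambda_j\gtrsim1$ there. This gives $\mathcal R\gtrsim\min\{N,L^d\}$. ∎

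For the Matérn kernel, replace the amplitudes $a,v$ by cutoff frequencies $R,S$:
$$p_j=\frac{R^r}{(L^2+\omega_j^2)^{r/2}},\qquad q_j=\frac{S^r}{(L^2+\omega_j^2)^{r/2}}.$$
Call $(R,L)$ *regular* if $R\asymp K$ and $F(L)\lesssim K^d$. Then $L\lesssim K^{1-2\alpha/r}=o(K)$. Constants in the conclusions below depend on the regularity constants. Since $F(1)\le1$, the pair $(K,1)$ is regular.

**Lemma 3.** *For the Matérn kernel:*

*(a) $(R,L)$ is regular if and only if $\bar O\lesssim K^d$.*

*(b) For regular $(R,L)$, some $b,v$ give $\bar T\lesssim n\rho+H(L)$.*

*(c) For regular $(R,L)$ in UMT, $\bar T\lesssim H(L)$ implies $\mathcal R(w,u)\gtrsim H(L)$. Moreover, $\bar T\gtrsim H(L)$ for all $b,v$.*

*Proof.* Suppose $R\ge L$. Then $p_j\le R^r\max\{1,\omega_j\}^{-r}$, and $p_j\ge2^{-r/2}$ when $\omega_j\le R$. Since $r>d$,
$$\min\{N,R^d\}\lesssim\sum_js_j^2\le2\sum_j\psi(p_j)\le2\sum_j\log(1+p_j)\lesssim R^d.\tag{4}$$
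Also $(1+p_j)^{-1}\lesssim(L/R)^r+\min\{1,\omega_j/R\}^r$. The same bounds hold for $q$ when $S\ge L$. Using (2) and $2\alpha<2\beta\le r$, we obtain
$$\bar O\lesssim R^d+N(L/R)^r+NR^{-2\alpha},\qquad\mathcal C(q,\sqrt n\delta)\lesssim S^d+n(L/S)^r+nS^{-2\beta}.\tag{5}$$

(a) Regularity gives $\bar O\lesssim K^d$ by (5). Conversely, suppose $\bar O\lesssim K^d$. The term $j=1$ gives $(R/L)^r\gtrsim K^{2\alpha}$, so $R\ge L$. Then (4) gives $R\lesssim K$. As $p_j\le1$ for $\omega_j>R$, (2) gives $NR^{-2\alpha}\lesssim K^d$, so $R\gtrsim K$. The first bound now reads $F(L)\lesssim K^d$.

(b) If $L^d>n$, take $b=v=0$, which gives $\bar T=n\|g\|^2$. Otherwise take $b=1$ and $S^d=\max\{H(L),n^{d/(2\beta+d)}\}$. Then $S\ge L$ and $n(L/S)^r\le H(L)$. Apply (5) and Lemma 2(a).

(c) If $\bar T\lesssim H(L)$, Lemma 2(b) gives $1+q_1\gtrsim n/H(L)$.

If $q_1<1$ or $L^d>n$, then $H(L)\asymp n$, so $L^d\gtrsim n$. Lemma 2(b) then gives $\mathcal R\gtrsim n$.

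Otherwise $S\ge L$ and
$$S^d=L^dq_1^{d/r}\gtrsim L^d(n/H(L))^{d/r}=H(L).$$
Since $w\ge q$, (4) gives $\mathcal R\gtrsim H(L)$.

For the last claim, either $\bar T>H(L)$, or the first claim applies and $2\bar T\ge\mathcal R\gtrsim H(L)$. ∎

### A.3 The Observational Term

Summing over frequency shells gives, for $1\le L\le K$,
$$G(L)\asymp L\ \ (d=1),\qquad G(L)\asymp L^2\log(2K/L)\ \ (d=2),\qquad G(L)\asymp L^2K^{d-2}\ \ (d\ge3).\tag{6}$$
In particular $L^d\lesssim G(L)\lesssim K^d$. Since $r>d$, we also have
$$\sum_{\omega_j\ge L}\min\{1,K/\omega_j\}^r\,\frac{L^2}{\min\{\omega_j,K\}^2}\lesssim G(L).\tag{7}$$

**Lemma 4.** *Let $(R,L)$ be regular.*

*(a) $O(R,1)-O(R,L)\le CG(L)-cF(L)$.*

*(b) Suppose $2L\le L'\le K$ and $G(L')\ge\max\{F(L'),\log^2N\}$. There is $R'$ such that $(R',L')$ is regular and*
$$O(R',L')-O(R,L)\le CF(L')-cG(L').$$

*Proof of (a).* Let $p^0\ge p$ be the sequence for $(R,1)$. The logarithmic terms increase by
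$$\log\frac{1+p_j^0}{1+p_j}\le\min\{1,p_j^0\}\,\frac r2\log\Big(1+\frac{L^2}{1+\omega_j^2}\Big).$$
The sum over $\omega_j<L$ is $\lesssim L^d$, and the rest is $\lesssim G(L)$ by (7).

No quadratic term increases. The first one decreases by
$$NX_1^2\Big(\frac1{1+(R/L)^r}-\frac1{1+R^r}\Big)\ge cF(L)-CF(1).$$
Since $F(1)\le1\le G(L)$, the claim follows.

*Proof of (b).* We tilt the spectrum about the frequency at which it crosses the true one. Regard $p$ and $\theta$ as functions of $\omega$. Since $F(L')\le G(L')\lesssim K^d$, we have $L'=o(K)$.

**Step 1: The Pivot.** Fix $M\ge1$ with $M^2>(2\alpha+d)/(2\nu-2\alpha)$. Differentiating in $\omega^2$ shows that, for any inverse lengthscale at most $L'$, the ratio $p/\theta$ decreases on $[ML',\infty)$. On that interval $p/\theta\asymp(K/\omega)^{2(\nu-\alpha)}$. It therefore equals $1$ at a unique $\omega_*\asymp K$.

Choose $R'$ so that the sequence $p'$ for $(R',L')$ has $p'(\omega_*)=p(\omega_*)$. Then $R'/R\to1$, so $(R',L')$ is regular, and
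$$\log\frac{p(\omega)}{p'(\omega)}=\frac r2\Big[\log\Big(1+\frac{L'^2-L^2}{L^2+\omega^2}\Big)-\log\Big(1+\frac{L'^2-L^2}{L^2+\omega_*^2}\Big)\Big].\tag{8}$$
Both $p/p'$ and $p'/\theta$ decrease on $[ML',\infty)$ and equal $1$ at $\omega_*$. Hence $p'$ lies between $p$ and $\theta$ throughout this interval.

**Step 2: Low Frequencies.** For $\omega_j<ML'$ we have $(K/L')^r\lesssim p_j'\le p_j$. The logarithmic terms do not increase. The quadratic terms increase by at most $CN\|X\|^2(L'/K)^r\lesssim F(L')$.

**Step 3: The Mean Gain.** The indices with $\omega_j\ge ML'$ contribute
$$\sum_j[\varphi_j(p_j')-\varphi_j(p_j)]+\sum_je_j(Z_j-1),\qquad\varphi_j(x)=\log(1+x)+\frac{1+\theta_j}{1+x},$$
with $e$ as in Lemma 1(b). Since $\varphi_j'(x)=(x-\theta_j)/(1+x)^2$, Step 1 shows that every term of the first sum is nonpositive.

For a small constant $c_1$ and $ML'\le\omega_j\le c_1K$, we have $p_j\ge p_j'\ge2\theta_j\ge2$. Integrating $\varphi_j'$, then using (8) and $L'\ge2L$, gives
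$$\varphi_j(p_j)-\varphi_j(p_j')\ge\tfrac29\log(p_j/p_j')\gtrsim L'^2/\omega_j^2.$$
Because $K/L'\to\infty$, these terms sum to $\gtrsim G(L')$.

**Step 4: The Noise.** For $\omega_j\ge ML'$ we have $1+\theta_j\lesssim1+p_j'$. By (8),
$$|\log(p_j/p_j')|\lesssim L'^2/\min\{\omega_j,K\}^2\le1.$$
It follows that
$$|e_j|\lesssim\frac{|p_j-p_j'|}{1+p_j}\lesssim\min\{1,K/\omega_j\}^r\frac{L'^2}{\min\{\omega_j,K\}^2}.$$
So $\|e\|_\infty\lesssim1$, and $\|e\|^2\lesssim G(L')$ by (7). Since $G(L')\ge\log^2N$, Lemma 1(b) bounds the noise by $o(G(L'))$. Adding Steps 2–4 proves (b). ∎

### A.4 Proofs of Props. 1 and 2

**Proof of Prop. 1.** Consider the Matérn kernel first. By Lemma 3, $(R,L)=(K,1)$ with $L_2=1$ admits parameters with $\bar O+\bar T\lesssim K^d$. By Lemma 1(a), the fitted parameters of all three methods therefore satisfy $\bar O\lesssim K^d$.

Hold the fitted $(a,L)$ fixed, and compare with $b=1$, $L_2=1$ and $S=n^{1/(2\beta+d)}$. Lemma 2(a) and (5) give $\bar T\lesssim n\rho$ for this choice. By Lemma 1(a), the same bound holds at the fitted parameters. Then $\mathcal R\le2\bar T$ gives $n\|\hat g-g\|^2\lesssim n\rho$.

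For the RBF kernel, splitting at $\omega_j=L\sqrt{2\log N}$ gives $\sum_j\log(1+N\lambda_j)\lesssim L^d\Lambda$. With $a=v=1$, this yields
$$\bar O\lesssim L^d\Lambda+NL^{-2\alpha},\qquad\mathcal C(q,\sqrt n\delta)\lesssim L_2^d\Lambda+nL_2^{-2\beta}.\tag{9}$$
Repeat the argument with $L=K$ and $L_2=n^{1/(2\beta+d)}$. Every bound acquires a factor $\Lambda$. ∎

**Proof of Prop. 2.** For $1\le L\lesssim K^{1-2\alpha/r}$, (6) gives
$$F(L)/G(L)\asymp(L/L_\star)^{r-\min\{d,2\}}.\tag{10}$$
This range contains $L_\star$ and every $L\le K$ with $F(L)\lesssim G(L)$.

Suppose $O(R,L)\le\inf O+o(n_\star)$. Since $n_\star\le K^d$, comparison with $(K,1)$ shows that $(R,L)$ is regular. Take $L'=c_2L_\star$ with $c_2$ small. If $L\le L'/2$, then Lemma 4(b) and (10) lower $O$ by $\gtrsim G(L')\gtrsim n_\star$, a contradiction. Hence
$$O(R,L)\le\inf O+o(n_\star)\quad\Longrightarrow\quad(R,L)\text{ is regular and }L\gtrsim L_\star.\tag{11}$$
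For a fit within $1$ of the infimum, Lemma 4(a) also gives $F(\hat L)\lesssim G(\hat L)$. By (10), $\hat L\lesssim L_\star$. ∎

### A.5 Proofs of Thm. 1 and Cor. 1

**Step 1: The Lengthscale Determines the Loss.** As in Prop. 1, comparison with $(K,1)$ shows that $(\hat R,\hat L)$ is regular. Varying only $b,v$ and using Lemma 3(b) gives $\bar T\lesssim n\rho+H(\hat L)$ at the fit. Hence
$$n\|\hat g-g\|^2\lesssim n\rho+H(\hat L).$$
If $H(\hat L)\ge n\rho$, Lemmas 3(c) and 1(a) also give $n\|\hat g-g\|^2\gtrsim H(\hat L)$. In all cases,
$$\rho+\|\hat g-g\|^2\asymp\rho+H(\hat L)/n.\tag{12}$$

**Step 2: Upper Bound.** Compare the fit with the regular pair $(\hat R,1)$, completed by Lemma 3(b). The comparison has $T\lesssim n\rho$. By Lemma 3(c), the fit has $T\ge cH(\hat L)-C\log N$. Near-optimality and Lemma 4(a) give
$$F(\hat L)+H(\hat L)\lesssim G(\hat L)+n\rho.$$
If $G(\hat L)\le n\rho$, then $H(\hat L)\lesssim n\rho$. Otherwise $H(\hat L)/n\le\varepsilon(\Gamma)$ for a large constant $\Gamma$. Apply (12).

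**Step 3: Lower Bound.** Take any $L'\in[1,K]$ with $F(L')+H(L')\le G(L')/\Gamma$. We may assume $H(L')\ge n\rho$, since smaller values are absorbed by $\rho$.

Suppose $\hat L\le L'/2$. Move to the pair $(R',L')$ of Lemma 4(b), completed by Lemma 3(b). The fit has $T\ge-C\log N$, so $O+T$ falls by at least
$$cG(L')-C\{F(L')+H(L')\}-C\log N.$$
These constants do not depend on $\Gamma$. For large $\Gamma$ the decrease exceeds $1$, a contradiction.

Thus $\hat L>L'/2$, and $H(\hat L)\ge2^{-d}H(L')$. Take the supremum over $L'$ and apply (12). ∎

**Proof of Cor. 1.** Call $L$ *feasible* if it satisfies the constraint defining $\varepsilon$. By (10), every feasible $L$ is $\lesssim L_\star$.

1. This gives $\varepsilon(\Gamma)\lesssim(n_\star/n)^{r/(r+d)}$, which proves consistency. Conversely, choose $L=c_2L_\star$ with $F(L)\le G(L)/(2\Gamma)$. If $n\le cn_\star$ with $c$ small, then $L^d\ge n$ and $H(L)=n\le G(L)/(2\Gamma)$. So $\varepsilon(1/\Gamma)=1$, while $\rho\to0$.

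2. By (6), $H(L)\lesssim G(L)$ forces $n\lesssim L$ when $d=1$, and $n\lesssim L^2(\log N)^{\nu+2}$ when $d=2$. Under the stated conditions this contradicts $L\lesssim L_\star$. Hence $\varepsilon(\Gamma)=0$.

3. For $L^d\le n$, put $y=H(L)/n$. By (6),
$$G(L)/n\asymp y^{\frac{2(r+d)}{dr}}(K^d/n)^{1-2/d}.$$
The conditions $F\lesssim G$ and $H\lesssim G$ are therefore equivalent, up to constants, to
$$y\lesssim(n_\star/n)^{\frac r{r+d}}\qquad\text{and}\qquad y\lesssim(K^d/n)^{\frac{(d-2)r}{(d-2)r-2d}}.$$
The variable $y$ ranges over $[H(1)/n,1]$, and $H(1)/n\le\rho$. A feasible $L$ with $L^d>n$ forces $n\lesssim n_\star\le K^d$, in which case the stated minimum is of order one. So $\rho+\varepsilon(\Gamma)$ and $\rho+\varepsilon(1/\Gamma)$ both have the stated order. ∎

### A.6 Proof of Thm. 2

Compare the fit with $a=b=v=1$ and $L=K$. By (9) and Lemmas 1(a) and 2(a), the fit has $\bar O+\bar T\lesssim K^d\Lambda$. Comparing instead with $b=v=0$ at the fitted $(a,L)$ gives $\bar T\lesssim n$. These two bounds prove the upper bound.

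For the lower bound, let $R=\hat L\sqrt{(A+1)\log N}$. The cap gives $p_j\le1$ for $\omega_j>R$. Either $R>K$, or (2) gives $NR^{-2\alpha}\lesssim\bar O$. In both cases,
$$\bar O\lesssim K^d\Lambda\quad\Longrightarrow\quad\hat L\gtrsim K\Lambda^{-1/(2\alpha)}(\log N)^{-1/2}.\tag{13}$$
Lemmas 2(b) and 1(a) now give $n\|\hat g-g\|^2\gtrsim\min\{n,\hat L^d\}$. ∎

### A.7 Proof of Thm. 3

**Step 1: The Trial Cannot Prevent a Short Lengthscale.** Let $\Sigma$ be the working covariance of $(g(x_i))_{i\le n}$ given $X$, and put $\tilde y_i=y_i-b\hat f(x_i)$. The selection rule contributes a parameter-free factor to the likelihood. The objective is therefore $O+T'$, where
$$T'=\log\det(I+\Sigma)+\tilde y^\top(I+\Sigma)^{-1}\tilde y\ge0.$$
At $b=v=0$ we have $T'=\|y\|^2\lesssim n$, since $g$ is bounded. Hence the fit satisfies $O\le\inf O+Cn$.

Apply (11) for the Matérn kernel, or (9) and (13) for the RBF kernel. In both cases $\|\hat f-f\|\to0$, and $L_0=\min\{\hat L,K\}$ satisfies $L_0^d/n\to\infty$.

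**Step 2: An Inequality for Exponential Sums.** Let $V$ be the span of the functions $z\mapsto\exp(2\pi\mathrm i\,z\cdot x_i)$ on $\mathbb Z^d$. This space is shift invariant and has dimension at most $n$.

Let $Q=\{z:|z|\le L_0/3\}$, and take an orthonormal basis of the restriction of $V$ to $Q$. The squared moduli of its elements, summed over $Q$, total at most $n$. By averaging and Cauchy–Schwarz, some $z_0\in Q$ satisfies
$$|m(z_0)|^2\le\frac n{|Q|}\sum_{z\in Q}|m(z)|^2\qquad\text{for all }m\in V.$$
Applying this to shifts of $m$ gives, for every $z\in Q$,
$$|m(z)|^2\lesssim\frac n{L_0^d}\sum_{|z'|\le L_0}|m(z')|^2.\tag{14}$$

**Step 3: The Correction Misses the Bias.** The posterior mean is $\hat g=\hat b\hat f+h$, where
$$h_j=\sigma_j^2\sum_i\gamma_i\phi_j(x_i),\qquad\gamma=(I+\Sigma)^{-1}\tilde y,\qquad\sigma_j^2=v\lambda_j+\frac{ab^2\lambda_j}{1+p_j}.$$
For $\omega_j\le L_0$ we have $\sigma_j^2\asymp\sigma_1^2$. Apply (14) to $m(z)=\sum_i\gamma_i\exp(2\pi\mathrm i\,z\cdot x_i)$. For every fixed $j$,
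$$h_j^2\lesssim(n/L_0^d)\|h\|^2=o(1)\|h\|^2.$$
Thus $\langle h,f\rangle$, $\langle h,\hat f\rangle$ and $\langle h,g\rangle$ are all $o(1)\|h\|$.

The Gram matrix of $(g,\hat f)$ has a positive definite limit. So, uniformly in $b$,
$$|\langle h,g-b\hat f\rangle|\le o(1)\,\|h\|\,\|g-b\hat f\|.$$
Consequently,
$$\|\hat g-g\|^2\ge(1-o(1))\|g-\hat b\hat f\|^2\ge\min_b\|g-bf\|^2-o(1).$$
The minimum is positive because $f$ and $g$ are linearly independent. ∎
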